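# One Factor per Bin: A Short Proof of the Guarantees for the BAxUS Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Random subspace embeddings let Bayesian optimization handle hundreds of parameters, provided that the subspace contains an optimum. Papenmeier, Nardi, and Poloczek determined the exact worst-case success probability of their BAxUS embedding. They also showed that it is optimal among sparse embeddings and converges to that of HeSBO. However, their analysis splits into cases by divisibility and draws on Maclaurin's inequality, Schur-concavity, and Stirling's formula. This paper derives all three results from one polynomial with a linear factor for each bin. Expanding the polynomial gives the theorem, rescaling it gives the limit, and changing two factors gives optimality. The ingredients are classical, and nothing beyond the binomial theorem is assumed.

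## 1 Introduction

Expensive black-box functions with many parameters arise in hyperparameter tuning, vehicle design, and robotics. Often only a few of the parameters matter, but it is not known which. A common remedy is to run Bayesian optimization in a random subspace of low dimensionality [2, 3, 4]. One then needs to know how likely that subspace is to contain an optimum.

The main theorem of Papenmeier, Nardi, and Poloczek [1, Theorem 1] answers this question, in the worst case, for the BAxUS embedding. Their proof derives one formula when the target dimensionality divides the input dimensionality, derives another when it does not, and then checks that the two agree. Their two corollaries need separate and considerably longer arguments.

In this work, we keep the underlying count in product form, which makes the cases and the analytic tools unnecessary. The contributions are as follows.

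1. We prove the theorem of [1] at full strength in one paragraph, without a case distinction.
2. We obtain both corollaries from the same product. The limit takes one substitution. Optimality takes one move of one input dimension, and this move also identifies all maximizers.
3. We bound the gap between BAxUS and HeSBO explicitly, uniformly in the target dimensionality.

Section 2 describes the setting and credits the earlier work on which we draw. Section 3 states the results, Section 4 compares the proofs with earlier ones, and Section 5 concludes.

## 2 Background

The goal is to minimize a function $f$ on $\mathcal X=[-1,1]^D$ that depends only on an unknown set $A$ of *active* coordinates. We write $k=|A|$ for the effective dimensionality, called $d_e$ in [1]. An embedding matrix $S\in\mathbb R^{d\times D}$ restricts the search to the points $S^\top y$ with $y\in[-1,1]^d$. Throughout, $1\le k\le\min(d,D)$ and $0^0=1$.

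**Linear embeddings.** REMBO [2] uses a Gaussian matrix. HeSBO [3] gives each input dimension an independent, uniformly random target dimension and sign. Of the $d^k$ equally likely ways to assign the active dimensions, $d!/(d-k)!$ are injective. Hence HeSBO keeps them apart with probability [4]

$$p_H=\frac{d!}{(d-k)!\,d^k}.$$

BAxUS [1] instead spreads the input dimensions as evenly as possible. Bounce [5] extends that construction to mixed spaces.

**Cliques in multipartite graphs.** Sets that meet each part of a partition at most once are the cliques of a complete multipartite graph. The even partition gives the Turán graph, which has the most $k$-cliques by the theorems of Turán [6] for $k=2$ and Zykov [7] in general. Thus the combinatorial content of the results of [1] is classical. Adak and Chandran [8, Eq. (3) and Lemma 1.1] record the numerator of Eq. (1) below as a clique count. They prove its maximality by repeated transfers between parts, with the sum of squared sizes as a potential. We use none of these results.

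**Hashing and birthday problems.** Frei and Wehner [9, Theorem 4] prove a related optimality statement for balanced hash functions by moving one key and comparing products of binomial coefficients. Our polynomial is the usual generating function of the elementary symmetric functions. Bringing two of its variables closer together is an old device [10], which Munford [11] applied to the birthday problem. The error term in Corollary 3 is the familiar one for sampling with and without replacement [12].

## 3 The BAxUS embedding

### 3.1 The construction

We use the following two notions from [1].

**Definition 1 (Sparse embedding).** A *sparse embedding* is a possibly random matrix $S\in\{0,\pm1\}^{d\times D}$ with a single non-zero entry per column. Its $j$-th *bin* consists of the columns whose non-zero entry lies in row $j$. The matrix is *balanced* if any two bin sizes differ by at most one.

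**Definition 2 (Success).** A set is *separated* if it meets every bin at most once. *Success* is the event $Y^*$ that $A$ is separated. The *worst-case success probability* is the minimum of $\mathbb P(Y^*)$ over all sets $A$ of size $k$.

On $Y^*$, the active coordinates of $S^\top y$ are signed copies of distinct coordinates of $y$. They can therefore take any values in $[-1,1]$, including optimal ones. Otherwise, two of them always have the same absolute value, which excludes the optima of some functions $f$.

Let

$$\beta_{\rm small}=\lfloor D/d\rfloor,\qquad \beta_{\rm large}=\lceil D/d\rceil,\qquad r=D-d\beta_{\rm small}.$$

The BAxUS embedding lists the input dimensions in uniformly random order. It cuts the list into $r$ bins of size $\beta_{\rm large}$, followed by $d-r$ bins of size $\beta_{\rm small}$. This description includes $r=0$. It also includes $d>D$, where the small bins are empty. The signs are random and have no bearing on $Y^*$.

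### 3.2 The guarantees

The proofs are in Appendix A.

**Theorem 1 (Success probability; [1, Theorem 1]).** *For every active set of size $k$, the BAxUS embedding succeeds with probability*

$$p_B=\frac{\sum_{i=0}^{k}\binom{d(1+\beta_{\rm small})-D}{i}\binom{D-d\beta_{\rm small}}{k-i}\,\beta_{\rm small}^{\,i}\,\beta_{\rm large}^{\,k-i}}{\binom Dk}.\tag{1}$$

The idea is to give a bin of size $a$ the factor $1+at$. For example, $D=5$ and $d=2$ give $(1+3t)(1+2t)=1+5t+6t^2$. So six of the ten pairs are separated, and $p_B=3/5$ for $k=2$.

**Corollary 1 (Limit; [1, Corollary 1]).** *If $d$ and $k$ are fixed and $D\to\infty$, then $p_B\to p_H$.*

**Corollary 2 (Optimality; cf. [1, Corollary 2]).** *The success probability of any sparse embedding, averaged over all active sets of size $k$, is at most $p_B$. Hence so is its worst-case success probability. For $k\ge2$, the average equals $p_B$ if and only if the embedding is balanced almost surely.*

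The equality case gives the strict advantage over HeSBO asserted in [1]. We can also bound the size of that advantage.

**Corollary 3 (Gap to HeSBO).** *We have $0\le p_B-p_H\le\binom k2/D$, and the first inequality is strict for $k\geq2$.*

The upper bound is attained for $k=2$ and $d=D$.

## 4 Comparison with earlier proofs

**The original analysis.** The table lists the steps that each proof requires.

| Result | Proof in [1] | Proof here |
|---|---|---|
| Theorem 1 | A count for $d\mid D$, a second count for $d\nmid D$, and a check that they agree | One coefficient of one product |
| Corollary 2 | Maclaurin's inequality for $d\mid D$; Schur-concavity and a case analysis of majorization for $d\nmid D$ | One move, applied to a maximizer |
| Corollary 1 | Two bounds from the optimality argument, Stirling's formula with error terms, and the squeeze theorem | The substitution $t\mapsto t/D$ |

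The case distinction in the original proof of Theorem 1 goes with counting the small bins as $d\beta_{\rm large}-D$. This expression equals $0$ rather than $d$ when $d$ divides $D$, whereas $d-r$ is always correct.

**The combinatorial literature.** The shortest earlier route to optimality that we know is the transfer argument as given in [8]. We need neither its iteration nor its potential function. A maximizer has at least $k$ non-empty bins, so a single move is already a strict improvement. The product form also avoids the comparison of binomial coefficients in [9], whose setting allows larger loads.

Theorem 1 taken alone is a counting identity. Our proof of it is the standard clique count in product form, and we claim no new idea for that count. The gain is the removal of the case analysis of [1] and the fact that the same product yields all the other guarantees.

**A numerical check.** For $D=30$, $d=20$, and $k=10$, the product is $(1+t)^{10}(1+2t)^{10}$. Its coefficient of $t^{10}$ is $8{,}097{,}453$. Dividing by $\binom{30}{10}=30{,}045{,}015$ gives $p_B\approx0.27$, the value reported in the ablation study of [1].

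## 5 Discussion

The guarantees for the BAxUS embedding rest on two facts. A separated set is chosen bin by bin, so its generating polynomial factors. For two bins of fixed total size, that polynomial depends only on the product of their sizes, which grows as the sizes approach each other.

These guarantees concern axis-aligned active subspaces and say nothing about the speed of optimization. The appendix of [1] also proves that the full algorithm is consistent, a result independent of Theorem 1. For completeness, Appendix B gives a direct proof.

## Appendix A: Proofs for the BAxUS embedding

### A.1 Proof of Theorem 1

**Theorem 1.** *For every active set of size $k$, the BAxUS embedding succeeds with the probability in Eq. (1).*

*Proof.* A separated set takes from each bin either nothing or one element. For bins of sizes $a=(a_1,\dots,a_d)$, the number $N_k(a)$ of separated $k$-sets is therefore the coefficient of $t^k$ in

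$$P_a(t)=\prod_{j=1}^d(1+a_jt).\tag{2}$$

In the BAxUS list, the bins are fixed blocks of positions, and $A$ occupies a uniformly random $k$-set of positions. So $p_B=N_k(\beta)/\binom Dk$, where $\beta$ is the vector of BAxUS bin sizes and

$$P_\beta(t)=(1+\beta_{\rm small}t)^{d-r}\,(1+\beta_{\rm large}t)^{r}.$$

Since $r=D-d\beta_{\rm small}$ and $d-r=d(1+\beta_{\rm small})-D$, the binomial theorem shows that the coefficient of $t^k$ is the numerator of Eq. (1). ∎

### A.2 Proof of Corollary 2

**Corollary 2.** *The average success probability of a sparse embedding is at most $p_B$. For $k\ge2$, equality holds exactly when the embedding is balanced almost surely.*

*Proof.* The average equals $\mathbb E[N_k(a)]/\binom Dk$, where $a$ is the random vector of bin sizes. For $k=1$ it is always $1$. For $k\ge2$, it suffices to show that the maximizers of $N_k$, among the finitely many non-negative integer vectors with sum $D$, are exactly the rearrangements of $\beta$.

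Let $a$ be a maximizer. The maximum is positive because $k\le\min(d,D)$, so $a$ has at least $k$ non-zero entries. Suppose that two entries differ by at least two, say $a_1\ge a_2+2$. We have

$$(1+a_1t)(1+a_2t)=1+(a_1+a_2)t+a_1a_2t^2,$$

so moving one element from the first bin to the second adds

$$(a_1-a_2-1)\,t^2\prod_{j\ge3}(1+a_jt)$$

to $P_a(t)$. At least $k-2$ of $a_3,\dots,a_d$ are non-zero, so the added polynomial has a positive coefficient of $t^k$. This contradicts maximality.

Hence the entries of $a$ differ by at most one. As they sum to $D$, they form a rearrangement of $\beta$. All rearrangements have the same value of $N_k$ by Eq. (2). ∎

### A.3 Proof of Corollary 1

**Corollary 1.** *If $d$ and $k$ are fixed and $D\to\infty$, then $p_B\to p_H$.*

*Proof.* Every $\beta_j/D$ tends to $1/d$, so $P_\beta(t/D)\to(1+t/d)^d$ coefficient by coefficient. Thus

$$p_B=\frac{N_k(\beta)/D^k}{\binom Dk/D^k}\;\longrightarrow\;\frac{\binom dk/d^k}{1/k!}=p_H.\qquad∎$$

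### A.4 Proof of Corollary 3

**Corollary 3.** *We have $0\le p_B-p_H\le\binom k2/D$, and the first inequality is strict for $k\ge2$.*

*Proof.* For $k=1$, both probabilities are $1$. Let $k\ge2$, so that $d,D\ge2$. With positive probability, HeSBO puts all input dimensions in one bin and is then not balanced. Corollary 2 gives $p_H<p_B$.

For the upper bound, apply the result of Appendix A.2 with $dD$ in place of $D$:

$$d^kN_k(\beta)=N_k(d\beta_1,\dots,d\beta_d)\le N_k(D,\dots,D)=\binom dk D^k.$$

Multiplying by $k!/(dD)^k$ yields

$$p_H\;\ge\;\frac{k!\,N_k(\beta)}{D^k}\;=\;p_B\prod_{i=0}^{k-1}\Big(1-\frac iD\Big)\;\ge\;p_B\Big(1-\frac1D\binom k2\Big)\;\ge\;p_B-\frac1D\binom k2.\qquad∎$$

## Appendix B: Consistency of the algorithm

We need only the following features of the algorithm in [1].

- A run consists of phases. A phase ends once the side length $L$ of its trust region drops to a fixed positive threshold.
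- An evaluation counts as progress only if it lowers the current best value by at least a constant $\gamma>0$.
- The length $L$ grows only after progress. It is halved after $\tau_{\rm fail}\le D$ consecutive evaluations without progress.
- At the end of a phase, the target dimensionality increases if it is below $D$. Otherwise the algorithm restarts with fresh random points.

Let $f^*=\min f$ and $R_\varepsilon=\{x\in\mathcal X: f(x)<f^*+\varepsilon\}$. We use Assumptions A4 and A5 of [1] through the following condition.

**(H)** For each $\varepsilon>0$ there is $\nu_\varepsilon>0$ such that every restart, given the past, samples a point of $R_\varepsilon$ with probability at least $\nu_\varepsilon$.

Condition (H) holds if restarts are uniform and each $R_\varepsilon$ has positive measure, which is how the proof in [1] uses those assumptions. It also holds if $f$ is continuous at a minimizer and each ball around that minimizer is hit by every restart with conditional probability bounded away from zero.

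**Theorem 2 (Consistency; cf. [1, Theorem 2]).** *Suppose that $D$ is finite, evaluations are noise-free, $|f|<C$, and (H) holds. Then the best value over all evaluations converges to $f^*$ almost surely.*

*Proof.* As in [1], a phase makes progress at most $2C/\gamma$ times. Afterwards $L$ is halved at least once every $D$ evaluations, so the phase ends. Fewer than $D$ phases end by raising the target dimensionality, so there are infinitely many restarts.

Instead of invoking the random-search theorem of [13], as [1] does, observe that the first $n$ restarts all miss $R_\varepsilon$ with probability at most $(1-\nu_\varepsilon)^n\to0$. Hence, almost surely, $R_{1/m}$ is visited for every integer $m\ge1$. The best value is non-increasing, so it converges to $f^*$. ∎
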